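# Dual coordinate ascent without co-finiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng's convergence theorem for dual block coordinate ascent assumes that the strictly convex coupling cost is co-finite. Keeping his other hypotheses, we show that for solvable problems and interior starting points it suffices that the domain of the conjugate cost have no corner. Conversely, in every dimension, a real-valued strictly convex cost violating this condition has arbitrarily small uniform perturbations for which the method fails on some problem: the primal iterates tend to infinity and the dual iterates converge to a non-optimal point. For linear equality constraints we give a weaker condition, which is exact in the same sense in every dimension other than three. In particular, for real-valued smooth strictly convex costs, cyclic Bregman projections onto hyperplanes with a common point always converge in $\mathbb R^2$ but can diverge in $\mathbb R^3$.

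*Key words:* Dual block coordinate ascent, co-finite function, Bregman projection, Legendre function, counterexample.

## 1. Introduction

Tseng [12] showed that Han's projection method [8] and the method of multipliers are instances of one dual block coordinate ascent (DBCA) algorithm, and he proved its convergence. His proof requires the coupling cost $f_0$ to be co-finite, so that $f_0^*$ is finite and differentiable everywhere. This excludes costs of linear growth, such as
$$\sqrt{1+\|x\|^2}\qquad\text{and}\qquad \sum_i\sqrt{1+x_i^2}.\tag{1.1}$$
Their conjugates are finite only on a ball and on a cube, respectively. However, the conjugates have infinite slope at the boundary, so an iterate in the interior is always followed by another. Is co-finiteness then needed at all?

Related analyses exclude the boundary by hypothesis. Co-finiteness is assumed for Dykstra's algorithm with Bregman projections in [2], and in applications such as [7]. For Bregman's method [4], Censor and Lent [5] require the Bregman distance to have bounded level sets in its second argument. Bauschke and Borwein [1] require $\operatorname{dom}f_0^*$ to be open. The closest positive result is Tseng's later study [13] of coordinate descent. It allows the smooth term to be finite on the boundary of its domain, provided that some coordinate block gives descent at every such point.

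Our first result (Theorem 3.1) replaces co-finiteness by the condition that $\operatorname{dom}f_0^*$ have no *corner*, for solvable problems and interior starting points. This part is close in spirit to [13], and it needs no bound on the dual level sets. For linear equations it suffices to exclude a special kind of corner, which we call a *crease*. Non-optimal coordinatewise maxima may then exist, but they cannot attract the iterates.

Our main result (Theorem 3.2) is the converse for real-valued costs. Any corner can be made to attract the iterates by an arbitrarily small uniform change of the cost. With linear equations alone, the same holds for any crease in dimension at least four. For example, the method converges for every bounded strictly convex perturbation of the first cost in (1.1), while in dimension at least two it fails for arbitrarily small perturbations of the second.

Powell [10] gave nonconvex examples on which coordinate descent cycles. Bolte and Pauwels [3] gave smooth convex examples with nonconvergent iterates, and we follow their strategy of prescribing a trajectory and then interpolating. In our examples the dual function is concave, its iterates converge, and the limit is not optimal. Pauwels [9] characterized a different axiom for Bregman functions through the geometry of the primal domain.

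Section 2 states the problem, and Section 3 the algorithm and the theorems. Section 4 applies them to Bregman's method and to coordinate descent. The proofs are in Sections 5 and 6.

We use the terminology of [11]. We write $h^*$ for the conjugate of $h$, $h^\infty$ for its recession function, $C^\circ$ for the polar of a cone $C$, and $t_+=\max\{t,0\}$. A function is co-finite if its conjugate is real-valued.

## 2. Problem description

The problem of [12] is
$$\text{minimize }\sum_{k=0}^K f_k(x_k)\quad\text{subject to}\quad A_kx_0+B_kx_k=b_k,\quad k=1,\dots,K,\tag{2.1}$$
where $x_0\in\mathbb R^n$ and each $f_k$ is closed, proper and convex. The following assumptions are in force throughout.

**Assumption A.** Each $f_k$ is continuous on its domain, and $f_0$ is strictly convex. For $k\ge1$, either $f_k$ is co-finite or $B_k$ is injective.

**Assumption B.** Problem (2.1) has an optimal solution. It has a feasible point $\hat x$ of finite cost such that $\hat x_k\in\operatorname{ri}\operatorname{dom}f_k$ for $k=0$ and for every $k$ with $f_k$ not polyhedral.

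These are the assumptions of [12], except that co-finiteness of $f_0$ is replaced by its consequence, solvability. We say that (2.1) is *equality constrained* if $f_1,\dots,f_K$ are indicator functions of the origin, so that the constraints read $A_kx_0=b_k$.

The dual functional is
$$q(p)=\sum_{k=1}^K\langle p_k,b_k\rangle-\sum_{k=0}^Kf_k^*(y_k),\qquad y_0=\sum_{k=1}^KA_k^Tp_k,\quad y_k=B_k^Tp_k\ \ (k\ge1).$$
By Assumption B and the sum rule [11, Theorem 23.8], a Kuhn–Tucker vector exists. Hence $\max q$ is attained and equals the optimal value of (2.1).

Let $Y=\operatorname{dom}f_0^*$. By strict convexity and [11, Theorems 26.1 and 26.3], the interior of $Y$ is nonempty, $f_0^*$ is differentiable there, and
$$\partial f_0^*(y)=\emptyset\qquad\text{for }y\notin\operatorname{int}Y.\tag{2.2}$$
For $y\in Y$, let $N(y)$ be the normal cone of $Y$ at $y$. It contains no line, and $N(y)^\circ$ is the tangent cone.

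**Definition.** A point $y\in Y$ is a *corner* if $N(y)$ contains two linearly independent vectors. It is a *crease* if two such vectors are orthogonal to a common nonzero vector of $N(y)^\circ$.

Open sets and Euclidean balls have no corners. The apex of a circular cone is a corner but not a crease. There are no creases when $n\le2$. When $n\ge3$, every corner of a polyhedron is a crease.

## 3. Algorithm description and main results

**DBCA algorithm.** Start from $p^0\in\operatorname{dom}q$ with $y_0^0\in\operatorname{int}Y$. At iteration $r\ge1$, select a block $k$ and obtain $p^r$ from $p^{r-1}$ by maximizing $q$ over $p_k$. The order is *essentially cyclic*: for some $T$, every block is selected in any $T$ consecutive iterations.

The condition on $y_0^0$ is automatic when $f_0$ is co-finite. We put $x_0^0=\nabla f_0^*(y_0^0)$.

**Lemma 3.1.** *Each maximum is attained, and $y_0^r\in\operatorname{int}Y$ for all $r$. A vector $p^r$ agreeing with $p^{r-1}$ outside block $k$ is a block maximizer if and only if there are $x_0^r,x_k^r$ with*
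$$y_0^r\in\partial f_0(x_0^r),\qquad y_k^r\in\partial f_k(x_k^r),\qquad A_kx_0^r+B_kx_k^r=b_k.\tag{3.1}$$

**Proof.** The block maximization is dual to minimizing
$$[f_0(x_0)-\langle y_0^{r-1},x_0\rangle]+[f_k(x_k)-\langle y_k^{r-1},x_k\rangle]$$
subject to the $k$th constraint. The first bracket is coercive because $y_0^{r-1}\in\operatorname{int}Y$. The second is bounded below because $p^{r-1}\in\operatorname{dom}q$. Thus $x_0$ is bounded on level sets, and by Assumption A so is $x_k$. A minimizer therefore exists. Assumption B and the sum rule supply a multiplier, and (3.1) is the Kuhn–Tucker system. Finally, (2.2) gives $y_0^r\in\operatorname{int}Y$. □

For blocks $k\geq 1$ not selected we put $x_k^r=x_k^{r-1}$. Theorem 3.1 of [12] states that, **if $f_0$ is co-finite**, the following hold:

- **(C1)** The sequence $(x_0^r,\dots,x_K^r)$ is bounded and its cluster points solve (2.1). In particular, $x_0^r$ converges to the unique optimal $x_0$.
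- **(C2)** If the set of maximizers of $q$ is bounded, then $p^r$ is bounded and its cluster points maximize $q$.

**Theorem 3.1.** *Under Assumptions A and B, the DBCA algorithm satisfies* (C1) *and* (C2) *in each of the following cases:*

(a) *$Y$ has no corner.*

(b) *The problem is equality constrained and $Y$ has no crease.*

Say that a run of the algorithm *jams* if every block maximizer along it is unique, $\|x_0^r\|\to\infty$, the sequence $p^r$ converges, and $\lim q(p^r)<\max q$.

**Theorem 3.2.** *Let $f:\mathbb R^n\to\mathbb R$ be strictly convex and let $\varepsilon>0$. In each case below there is a strictly convex $f_0$ with $\sup|f_0-f|\le\varepsilon$, and a problem with coupling cost $f_0$ satisfying Assumptions A and B, on which some run jams. If $f$ is $C^\infty$, so is $f_0$.*

(a) *$\operatorname{dom}f^*$ has a corner. For $n\ge3$, the problem is to minimize $f_0$ over a tetrahedron given by four linear inequalities and $n-3$ equations, taken cyclically. For $n=2$, it is to minimize $f_0$ plus one exponential term over a parallelogram, in an order of period six.*

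(b) *$n\ge4$ and $\operatorname{dom}f^*$ has a crease. The constraints are $n$ independent linear equations, taken cyclically.*

(c) *$n=3$ and $\operatorname{dom}f^*$ is a polyhedron with a corner. The constraints are four linear equations with exactly one common solution, taken cyclically.*

A bounded perturbation of $f$ does not change $\operatorname{dom}f^*$, so the two theorems combine as follows.

**Corollary 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be strictly convex and let $\varepsilon>0$. Consider all problems satisfying Assumptions A and B with $\sup|f_0-f|\le\varepsilon$.*

(a) *Every run on every such problem satisfies* (C1) *if and only if $\operatorname{dom}f^*$ has no corner.*

(b) *For $n\ne3$, every run on every such equality constrained problem satisfies* (C1) *if and only if $\operatorname{dom}f^*$ has no crease.*

Thus, for real-valued costs, absence of corners is the weakest substitute for co-finiteness that is stable under small uniform perturbations. We do not claim that each individual cost with a corner admits a jam. We also leave undecided the equality constrained case in $\mathbb R^3$ when $Y$ has a crease but is not polyhedral.

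## 4. Relation with Bregman's method and coordinate descent

Let $f:\mathbb R^n\to\mathbb R$ be differentiable and strictly convex, and put
$$D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle.$$
Given finitely many affine sets with a common point, Bregman's method visits them cyclically. It lets $x^r$ minimize $D(\cdot,x^{r-1})$ on the current set.

By (3.1), this is the DBCA algorithm with $f_0=D(\cdot,x^0)$ and $p^0=0$. Here $f_0$ is coercive and $Y$ is a translate of $\operatorname{dom}f^*$. Conversely, the primal iterates of an equality constrained run with cost $f$ are successive Bregman projections. We apply Theorem 3.1(b), and Theorem 3.2(c) with the second cost in (1.1).

**Corollary 4.1.** *If $\operatorname{dom}f^*$ has no crease, and in particular if $n\le2$, Bregman's method converges to the minimizer of $D(\cdot,x^0)$ on the intersection. In $\mathbb R^3$ there are a $C^\infty$ strictly convex $f$, four planes with a common point, and a starting point for which $\|x^r\|\to\infty$.*

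So coercivity cannot replace co-finiteness, even with zero initial multipliers.

Next apply Theorem 3.2(b) to the same cost with $n=4$. Up to an invertible linear change of variables and a linear term, $-q$ equals $f_0^*$. This function is of Legendre type, that is, essentially smooth and essentially strictly convex. It is continuous on the cube by [11, Theorem 10.2].

**Corollary 4.2.** *There is a Legendre function, continuous on its domain, a compact parallelotope in $\mathbb R^4$, for which exact cyclic coordinate descent from some interior point converges to a boundary point that is not a minimizer.*

## 5. Convergence proof

Translate the variables so that $\hat x=0$. This leaves $q$ and $Y$ unchanged and makes every $b_k$ zero. Since $q(p^r)$ is nondecreasing and $f_k^*\ge-f_k(0)$, every sequence $f_k^*(y_k^r)$ is bounded.

Let $\Pi_k$ be the orthogonal projection onto the span of $\operatorname{dom}f_k$, so that $f_k^*=f_k^*\circ\Pi_k$. If $0\in\operatorname{ri}\operatorname{dom}f_k$, then $f_k^*(y)\ge c\|\Pi_ky\|-C$ for some constants $c>0$ and $C$. Hence
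$$\Pi_ky_k^r\ \text{ is bounded for }k=0\text{ and for each non-polyhedral }f_k.\tag{5.1}$$

Write $x^r=x_0^r$ and $y^r=\Pi_0y_0^r$, so that $x^r\in\partial f_0^*(y^r)$. If block $k$ is selected at iteration $r+1$, then (3.1) gives
$$f_k^*(y_k^r)-f_k^*(y_k^{r+1})\ge\langle x_k^{r+1},y_k^r-y_k^{r+1}\rangle=-\langle x^{r+1},y^r-y^{r+1}\rangle.$$
Consequently
$$q(p^{r+1})-q(p^r)\ge e_r:=f_0(x^{r+1})+f_0^*(y^r)-\langle x^{r+1},y^r\rangle\ge0.$$
Since $q$ is bounded above, $e_r\to0$. By Fenchel's inequality,
$$f_0^*(y)\ge f_0^*(y^r)+\langle x^{r+1},y-y^r\rangle-e_r\qquad\text{for all }y.\tag{5.2}$$

The next lemma is the only place where corners and creases enter the proof.

**Lemma 5.1.** *Assume* (a) *or* (b) *of Theorem 3.1. If $\|x^r\|\to\infty$ and $x^r/\|x^r\|\to\nu$ along a subsequence, then $\|x^{r+1}\|\to\infty$ and $x^{r+1}/\|x^{r+1}\|\to\nu$ along the same subsequence.*

**Proof.** It suffices to show that each further subsequence has a subsequence on which the conclusion holds. By (5.1) we may assume $y^r\to\bar y$, and $\bar y\in Y$ by lower semicontinuity.

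Divide the subgradient inequality for $x^r\in\partial f_0^*(y^r)$ by $\|x^r\|$. In the limit we get $\nu\in N(\bar y)$, so $\bar y\notin\operatorname{int}Y$. By (5.2), a finite cluster point of $x^{r+1}$ would lie in $\partial f_0^*(\bar y)$, contrary to (2.2). Thus $\|x^{r+1}\|\to\infty$, and we may assume $x^{r+1}/\|x^{r+1}\|\to\nu'$. Dividing (5.2) by $\|x^{r+1}\|$ gives $\nu'\in N(\bar y)$. In case (a) this forces $\nu'=\nu$.

In case (b), the values $f_0^*(y^i)=-q(p^i)$ are nonincreasing, so $f_0^*(\bar y)\le f_0^*(y^i)$ for every $i$. Hence $\langle x^i,y^i-\bar y\rangle\ge0$. Also $\langle x^{r+1},y^{r+1}-y^r\rangle=0$, because $A_kx^{r+1}=0$ for the selected block. Therefore
$$\langle x^r,y^r-\bar y\rangle\ge0,\qquad\langle x^{r+1},y^r-\bar y\rangle\ge0.$$
Since $y^r$ is interior, $y^r\ne\bar y$. Let $u$ be a cluster point of $(y^r-\bar y)/\|y^r-\bar y\|$. Then $u\in N(\bar y)^\circ$, and the two inequalities force $\langle\nu,u\rangle=\langle\nu',u\rangle=0$. As $\bar y$ is not a crease, $\nu'=\nu$. □

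**Lemma 5.2.** *Under* (a) *or* (b), *the sequence $x^r$ is bounded.*

**Proof.** Suppose not. By Lemma 5.1 there is a subsequence along which $x^r,\dots,x^{r+T}$ all tend to infinity with the same limiting direction $\nu_0\neq 0$.

Put $j_0=r+T$, and let $j_k\in(r,r+T]$ be the last iteration up to $r+T$ that selects block $k$. Put $t_k=\|x^{j_k}\|$. Then $y_k^{r+T}\in\partial f_k(x_k^{j_k})$ for all $k$.

The vectors $x_k^{j_k}/t_k$ are bounded. This is clear for $k=0$, and it follows from (3.1) when $B_k$ is injective. If $f_k$ is co-finite and polyhedral, its domain is bounded. If $f_k$ is co-finite and not polyhedral, use (5.1) and the local boundedness of $\partial f_k^*$. So we may assume $x_k^{j_k}/t_k\to\nu_k$. Then
$$A_k\nu_0+B_k\nu_k=0\quad(k\ge1),\qquad\text{and hence}\qquad\sum_{k=0}^K\langle y_k^{r+T},\nu_k\rangle=0.\tag{5.3}$$

We claim that, along a further subsequence,
$$\liminf\,\langle y_k^{r+T},\nu_k\rangle\ge\liminf f_k(x_k^{j_k})/t_k\ge f_k^\infty(\nu_k).\tag{5.4}$$
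The second inequality follows from Fenchel's inequality, since $f_k^\infty$ is the support function of $\operatorname{dom}f_k^*$ [11, Theorem 13.3]. For the first, if (5.1) applies to $k$, then
$$\langle y_k^{r+T},\nu_k\rangle=\frac{\langle y_k^{r+T},x_k^{j_k}\rangle}{t_k}+o(1)\ge\frac{f_k(x_k^{j_k})-f_k(0)}{t_k}+o(1).$$
If $f_k$ is polyhedral, it has finitely many subdifferentials, so we may assume that $\partial f_k(x_k^{j_k})$ is a fixed set. Each $v$ in that set satisfies $f_k(x_k^{j_k})=\langle v,x_k^{j_k}\rangle-f_k^*(v)$. Hence $\langle v,\nu_k\rangle=\lim f_k(x_k^{j_k})/t_k$ for all such $v$. This proves (5.4).

By (5.3) and (5.4), $\sum_kf_k^\infty(\nu_k)\le0$. Adding $(\nu_0,\dots,\nu_K)$ to an optimal solution therefore gives an optimal solution with a different $x_0$. This contradicts the strict convexity of $f_0$. □

**Proof of Theorem 3.1.** Take a closed ball whose interior contains $0$, the optimal $x_0$ and all $x^r$. Add its indicator function to $f_0$. The new cost is co-finite and Assumptions A and B still hold. The optimal solutions and Kuhn–Tucker vectors are unchanged. So are the relations (3.1), and hence our sequence is also a run for the new problem. Theorem 3.1 of [12] now gives (C1) and (C2). □

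## 6. Construction of runs that jam

We prove Theorem 3.2 with $4\varepsilon$ in place of $\varepsilon$.

Let $\bar y$ be the given corner or crease. In case (c), take $\bar y$ in the relative interior of an edge. Subtract an affine function from $f$ and translate $x$ so that
$$\bar y=0,\qquad\inf f=-f^*(0)=0,\qquad f(0)<\varepsilon.$$
Write $Y=\operatorname{dom}f^*$ and $N=N(0)$. Since $f=f^{**}$, we have
$$f(x+\nu)\le f(x)\qquad\text{for all }x\text{ and all }\nu\in N.\tag{6.1}$$

The set $W=\{y\in\operatorname{int}Y: f^*(y)<\varepsilon\}$ is open and convex, and $sW\subset W$ for $0<s\le1$. Its positive multiples cover $\operatorname{int}N^\circ$. Hence, for every compact $C\subset\operatorname{int}N^\circ$,
$$sC\subset W\qquad\text{for all sufficiently small }s>0.\tag{6.2}$$

For $m\in\{2,3\}$, let $\mathcal O\subset\mathbb R^m$ be the quadrant $g_1,g_2\le0$, with $g_3=0$ when $m=3$. A *model* is a sequence $(z^r,g^r,H_r)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, $r\ge0$, such that:

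- **(M1)** $z^r\to0$ and $H_r\to0$.
- **(M2)** $\|g^r\|\to\infty$, and the distance from $g^r$ to $\mathcal O$ is bounded.
- **(M3)** $\langle g^r,z^r\rangle-H_r>\max\{0,\ \langle g^r,z^s\rangle-H_s\}$ whenever $s\ne r$.

Condition (M3) holds if the $z^r$ are distinct and nonzero, $H_r=H(z^r)$ and $g^r\in\partial H(z^r)$, where $H$ is strictly convex and $H(0)=0$.

**Lemma 6.1.** *Take a model and an injective linear map $R:\mathbb R^m\to\mathbb R^n$ with $R\mathcal O\subset N$. Let $y^r\in W$ satisfy $y^r\to0$ and $R^Ty^r=z^r$. Then there are $\eta>0$ and a strictly convex $f_0$ with $|f_0-f|\le4\varepsilon$ that is differentiable at each $x^r=\eta Rg^r$, with $\nabla f_0(x^r)=y^r$. If $f$ is $C^\infty$, so is $f_0$.*

**Proof.** By (M1), (M2) and (6.1), a small $\eta$ gives $f(x^r)<\varepsilon$ and $\eta|H_r|<\varepsilon$ for all $r$. Put $\ell_r(x)=\langle y^r,x\rangle-\eta H_r$ and $v_r=\ell_r(x^r)$. By (M3), $v_r>0$ and $\ell_r(x^s)<v_s$ for $s\ne r$.

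Since $W$ is open, there is $\kappa_r>0$ with
$$\langle y^r,x\rangle+2\kappa_r\|x\|\le f(x)+\varepsilon\qquad\text{for all }x.$$
Let $\phi(x)=\sqrt{1+\|x\|^2}-1$ and $\psi_r=\ell_r+\eta_r\phi(\cdot-x^r)$. We take $0<\eta_r\le\kappa_r$ with $\eta_r(1+\|x^r\|)\le\varepsilon/(r+1)$. Then $\psi_r\to0$ locally uniformly, and
$$\psi_r(x)\le f(x)+3\varepsilon-\kappa_r\|x\|.$$
This bound does not involve $\eta_r$ and shows that $\psi_r(x^s)\to-\infty$ as $s\to\infty$. We can therefore reduce $\eta_r$ until $\psi_r(x^s)<v_s$ for all $s\ne r$.

Next, for $j\ge1$, put $\chi_j=\mu_j(\psi_0+j)$, where $0<\mu_j\le\min\{1/2,\varepsilon/j^2\}$. Then $\chi_j\le f+3\varepsilon$ and $\chi_j\to0$ locally uniformly. Only finitely many of the values $\chi_j(x^s)$ are positive, so we can reduce $\mu_j$ until $\chi_j(x^s)<v_s$ for all $s$.

List the strictly convex functions $f-2\varepsilon$, $\psi_r$ and $\chi_j$ as $h_1,h_2,\dots$, with $\psi_r=h_{i(r)}$. For $i\ne i(r)$, the gaps $\Delta(i,r)=v_r-h_i(x^r)$ are positive. They have a positive infimum when either $i$ or $r$ is held fixed. We can thus choose $\tau_i\in(0,\varepsilon]$, tending to zero, such that
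$$\tau_i+\tau_{i(r)}\le\tfrac23\Delta(i,r)\quad\text{for }i\ne i(r),\qquad\tau_i\le\mu_j\quad\text{if }h_i=\chi_j.$$
Let $Z_i$ be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. Define a regularized maximum, as in [6, Chapter I, §5], by
$$f_0(x)=\mathbb E\,\sup_i\,[h_i(x)+\tau_iZ_i].$$

On any compact set, some $\chi_j-\mu_j$ has a positive minimum, while $h_i+\tau_i\to0$ uniformly. So on that set the supremum is a maximum over a fixed finite set of indices. It follows that $f_0$ is strictly convex, and that locally it is a $C^\infty$ function of finitely many $h_i$. The bounds above give $|f_0-f|\le4\varepsilon$. Near $x^r$ the index $i(r)$ attains the maximum for every value of the $Z_i$, so $f_0=\psi_r$ there. □

All our problems have the form
$$\text{minimize }f_0(x)+\sum_kf_k(\langle a_k,x\rangle),\qquad a_k\ne0,$$
which is (2.1) with $A_k=-a_k^T$, $B_k=1$ and $b_k=0$. At the points $x^r$, condition (3.1) for a step on block $k$ becomes
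$$\nabla f_0(x^r)=-\sum_ip_i^ra_i,\qquad p_k^r\in\partial f_k(\langle a_k,x^r\rangle).\tag{6.3}$$
Such a step is unique: strict convexity determines $x^r$, and then $\nabla f_0(x^r)$ determines $p_k^r$.

For a linear constraint, (6.3) is maintained if $y^r-y^{r-1}$ is a multiple of $a_k$, the constraint holds with equality at $x^r$, and an inequality multiplier stays positive. In each construction below, the normals of the linear constraints span $\mathbb R^n$, those of the inequalities sum to zero, and the step lengths are summable. So we can match any initial gradient, with inequality multipliers large enough to stay positive forever. The same freedom lets us undo the normalization of $f$, which shifts all gradients by $\bar y$.

The feasible sets will be nonempty polytopes, so Assumptions A and B hold. The multipliers converge to some $p^\infty$ whose $y_0$ is $\bar y$. By (2.2), $p^\infty$ is not a Kuhn–Tucker vector. Upper semicontinuity then gives $\lim q(p^r)\le q(p^\infty)<\max q$, so the run jams. It remains to supply the models and the constraints.

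**Proof of Theorem 3.2(a) for $n\ge3$, and of Theorem 3.2(b).**

*Step 1: coordinates.* Choose independent $\nu_1,\nu_2\in N$. In case (b), choose them orthogonal to a nonzero $u\in N^\circ$. In case (a), put $u=0$.

Fix $w\in W$ and scale so that $\langle\nu_1,w\rangle=\langle\nu_2,w\rangle=-1$. The space $\{u,w\}^\perp$ has dimension at least two and meets $\operatorname{span}\{\nu_1,\nu_2\}$ in a line. Choose $\nu_3$ in this space off that line, and put
$$Rg=-g_1\nu_1-g_2\nu_2+g_3\nu_3.\tag{6.4}$$
Then $R\mathcal O\subset N$, $R^Tu=0$ and $R^Tw=(1,1,0)$. Choose a linear map $S$ with $R^TS=I$ and $S(1,1,0)=w$. Take $\gamma\in(0,1/2]$ so small that $SZ\subset W$, where $Z$ is the closed ball of radius $12\gamma$ about $(1,1,0)$.

*Step 2: scales.* For $l\ge0$, the compact set $C_l=SZ+[0,15\cdot2^l/\gamma]\,u$ lies in $\operatorname{int}N^\circ$. By (6.2) there is $\sigma_l>0$ with $sC_l\subset W$ for $0<s\le\sigma_l$.

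Start with $0<s_0\le\min\{\sigma_0,1/2\}$, and put $s_{j+1}=(1-\delta_j)s_j$. The $\delta_j$ are chosen in stages $l=0,1,\dots$. During stage $l$ we use $\delta_j=2^{-l}\gamma$. The stage ends once $s_j$ has fallen by a factor of at least four and is at most $\sigma_{l+1}$. Summing stage by stage gives
$$\sum_{i\ge j}s_i\le\frac{s_j}{\delta_j}\Big(1+\sum_{l\ge1}2^l4^{1-l}\Big)=\frac{5s_j}{\delta_j}.\tag{6.5}$$

Put $\rho_j=(\gamma+\delta_j)s_j$ and $M_j=2+2\gamma/\delta_j$. The $M_j$ are at least $4$, nondecreasing and unbounded. Let $\theta$ be the continuous function on $[0,\infty)$ with $\theta(0)=0$, slope $-M_j$ on $[s_{j+1},s_j]$, and slope $-M_0$ beyond $s_0$. It is convex and decreasing. It is well defined because the increments $\theta(s_{j+1})-\theta(s_j)=2\rho_j$ are summable.

*Step 3: the path.* Define
$$Jz=(z_2,z_1,-z_3),\qquad h(z)=\theta(z_1)+z_3,\qquad\ell(z)=z_2+z_3-(1+\gamma)z_1,$$
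and, for $z_1,z_2\ge0$,
$$H(z)=\max\{h(z),h(Jz)\}+\ell(z)_++\ell(Jz)_++\tfrac12\|z\|^2.$$
This function is continuous, strictly convex and $J$-invariant, with $H(0)=0$. Let
$$d_1=(0,1,1),\qquad d_2=(0,-1,1),\qquad d_3=Jd_1,\qquad d_4=Jd_2.$$
These vectors span $\mathbb R^3$ and sum to zero.

Put $P_j=(s_j,s_{j+1},\rho_j)$. For $j\ge1$ put
$$\lambda_j=\tfrac\gamma2(s_{j-1}+s_j),\qquad\lambda_j'=\lambda_j+s_{j-1}-s_{j+1},\qquad Q_j=JP_{j-1}+\lambda_jd_1.$$
Substitution gives
$$P_j=Q_j+\lambda_j'd_2,\qquad\lambda_j+\lambda_j'=\rho_{j-1}+\rho_j\le6\gamma s_j.\tag{6.6}$$
Define $z^{2j}=J^{j+1}P_j$ and $z^{2j-1}=J^{j+1}Q_j$. The successive steps of this path are positive multiples of $d_1,d_2,d_3,d_4$, in cyclic order.

The points are distinct and nonzero, since only $z^{2j-2}$ and $z^{2j-1}$ have $\min\{z_1,z_2\}=s_j$. Also $\|P_j/s_j-(1,1,0)\|\le3\gamma$. With (6.6), this gives $z^r\in s_jZ$ for $r\in\{2j-1,2j\}$.

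*Step 4: subgradients.* At $P_j$ we have
$$h(P_j)=h(JP_j),\qquad\ell(P_j)=0,\qquad\ell(JP_j)=-\gamma(2-\delta_j)s_j<0.$$
Along $d_1$, the function $h$ increases while $h\circ J$ and $\ell\circ J$ decrease. Also $\ell(d_2)=0$. Hence
$$h(Q_j)>h(JQ_j),\qquad\ell(Q_j)=0,\qquad\ell(JQ_j)<0.$$
For every $\mu\in[0,1]$ it follows that
$$(-M_j,0,1)+\mu(-1-\gamma,1,1)+Q_j\in\partial H(Q_j),$$
$$(1-\mu)(-M_j,0,1)+\mu(0,-M_j,-1)+P_j\in\partial H(P_j).$$
The inner product of the first vector with $d_1$ is $1+2\mu+(1+\gamma)s_j$. That of the second with $d_2$ is $1+\mu(M_j-2)+\rho_j-s_{j+1}$. Each equals $2$ for a suitable $\mu\in[0,1]$.

Applying $J^{j+1}$, we obtain $g^r\in\partial H(z^r)$ with
$$\langle d_k,g^r\rangle=2\qquad\text{whenever step }r\text{ has direction }d_k.\tag{6.7}$$
The formulas for these subgradients also give (M2). So $(z^r,g^r,H(z^r))$ is a model.

*Step 5: the constraints.* Let $t_r$ be the sum of the coefficients $\lambda_i,\lambda_i'$ of all steps after the $r$th, and put $y^r=Sz^r+t_ru$. By (6.5) and (6.6), $t_r\le15s_j/\delta_j$ for $r\in\{2j-1,2j\}$. If $j$ is in stage $l$, then $y^r\in s_jC_l\subset W$. Moreover $y^r\to0$ and $R^Ty^r=z^r$, so Lemma 6.1 applies.

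Put $a_k=Sd_k-u$ for $k=1,\dots,4$. When step $r$ has direction $d_k$, the difference $y^r-y^{r-1}$ is a multiple of $a_k$, and $\langle a_k,x^r\rangle=2\eta$ by (6.7).

In case (a), impose $\langle a_k,x\rangle\le2\eta$ for $k\le4$. Impose also $\langle a_k,x\rangle=0$ for a basis $a_5,\dots,a_{n+1}$ of $\ker R^T$. The feasible set is a tetrahedron.

In case (b), impose $\langle a_k,x\rangle=2\eta$ for $k\le4$. Impose also $\langle a_k,x\rangle=0$ for $k=5,\dots,n$, where $u,a_5,\dots,a_n$ is a basis of $\ker R^T$. Since $a_1+\dots+a_4=-4u$, the $n$ normals span $\mathbb R^n$ and so are independent.

In both cases every $x^r$ satisfies the constraints with $k\ge5$, so visits to those blocks change nothing. This gives the required cyclic run. □

In the plane there is no room for the third coordinate of this path. We use the multiplier of an exponential term in its place.

**Proof of Theorem 3.2(a) for $n=2$.** Let $\nu_1,\nu_2$ generate $N$. Put $Rg=-g_1\nu_1-g_2\nu_2$ and $S=(R^T)^{-1}$. By (6.2), $Sz\in W$ for all small positive $z$ with $1/4\le z_1/z_2\le4$.

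For $s\in(0,1/2]$, write $L=\log(1/s)$ and
$$\theta(s)=s\log s,\qquad\omega(s)=2s-\frac{s}{2L},$$
with $\theta(0)=\omega(0)=0$. The function $\omega$ is concave. For a constant $\Lambda>0$ chosen below, define on $[0,1/2]^2$ the continuous strictly convex function
$$\begin{aligned}H(z)={}&\max\{\theta(z_1),\theta(z_2)-z_2\}+(z_2-z_1-\omega(z_1))_++\Lambda(z_2-2z_1)_+\\&+(z_1-2z_2)_++\Lambda(z_1-3z_2)_++\tfrac12\|z\|^2.\end{aligned}$$

For small $s$, let $\zeta(s)$ be the small root of $\theta(\zeta)-\zeta=\theta(s)$. The function $\zeta$ is analytic with positive derivative, and
$$\zeta(s)=s\,(1-1/L+O(L^{-2})).$$
Near the origin, the first term of the maximum is active exactly when $z_2\ge\zeta(z_1)$.

Given $s$, put $\sigma=\omega(s)$ and $\kappa=\zeta(\sigma)$, and define $s'$ by $\zeta(s')=\kappa/2$. One cycle of the path starts at $(s,\zeta(s))$ and makes the six steps in the table. The last column lists values attained by subgradients $g\in\partial H$ at the new point, as $\mu$ ranges over $[0,1]$. The $O(1)$ terms do not depend on $\Lambda$ or $\mu$.

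| Step | Direction | New point | Available subgradients |
|---|---|---|---|
| 1 | $(0,1)$ | $(s,s+\sigma)$ | $g_2=\Lambda+\mu+z_2$ |
| 2 | $(1,1)$ | $(\sigma,2\sigma)$ | $g_1+g_2=-L+O(1)-\mu\Lambda$ |
| 3 | $(0,-1)$ | $(\sigma,\kappa)$ | $g_2=\mu\log\kappa+z_2$ |
| 4 | $(1,0)$ | $(2\kappa,\kappa)$ | $g_1=\mu+z_1$ |
| 5 | $(-1,-1)$ | $(3\kappa/2,\kappa/2)$ | $g_1+g_2=-L+O(1)-2\mu\Lambda$ |
| 6 | $(-1,0)$ | $(s',\zeta(s'))$ | $g_1=\mu\theta'(s')+z_1$ |

The expansion of $\zeta$ gives
$$\frac\kappa2=s\Big(1-\frac5{4L}+O(L^{-2})\Big),\qquad s'=s\Big(1-\frac1{4L}+O(L^{-2})\Big).$$
Iterate $s\mapsto s'$ from a small $s_0$. The resulting $s_j$ decrease to zero. They are summable, since $s_j\le5\int_{s_{j+1}}^{s_j}\log(1/t)\,dt$.

Comparing the ratios $z_1/z_2$ shows that two points of the path can coincide only if $s_j=\omega(s_i)$ for some $i,j$. Each such equation is analytic in $s_0$. It is not an identity, since the ratio of its sides tends to $1/2$ as $s_0\to0$. Excluding countably many $s_0$ therefore makes the points distinct.

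Define a scalar $\pi$ that falls by $\sigma-s$ at step 2, rises by $\kappa/2$ at step 5, and tends to zero. Its net decrease in one cycle is
$$\sigma-s-\kappa/2=(3+O(1/L))(s-s').$$
For small $s_0$, we thus have $s\le\pi\le4s$ throughout each cycle. Hence $\log\pi=-L+O(1)$.

Fix $\Lambda$ large, and then $s_0$ small. By the table, we can choose the subgradients at steps 1, 3, 4 and 6 so that, respectively,
$$g_2=\Lambda+\tfrac12,\qquad g_2=-1,\qquad g_1=\tfrac12,\qquad g_1=-1.$$
At steps 2 and 5 we can arrange $g_1+g_2=\log\pi-\Lambda/2$, with the updated $\pi$. At the initial point we choose $g$ as in step 6. The coordinates of these subgradients are bounded above, and their sum tends to $-\infty$. So we have a model, and Lemma 6.1 applies with $y^r=Sz^r$.

In the coordinates $x=\eta Rg$, impose the four inequalities
$$-1\le g_1\le\tfrac12,\qquad-1\le g_2\le\Lambda+\tfrac12.$$
Add a fifth block with $a_5=S(1,1)$ and $f_5(\xi)=\eta\exp(\xi/\eta+\Lambda/2)$, and let $p_5=\pi$. At steps 2 and 5 we have $p_5=f_5'(\langle a_5,x^r\rangle)$. At each other step, the inequality with the corresponding normal holds with equality. Thus (6.3) holds at every step. □

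**Proof of Theorem 3.2(c).** Let $\nu_1,\nu_2$ generate $N$, and complete them to a basis by $\nu_3$. Define $R$ by (6.4) and put $S=(R^T)^{-1}$. Near $0$, the polyhedron $Y$ agrees with $\{Sz:z_1,z_2\ge0\}$, and $f^*$ is continuous on it [11, Theorem 10.2]. Hence $Sz\in W$ for all small $z$ with $z_1,z_2>0$.

Let $J$ now interchange the first two coordinates, and put
$$H(z)=z_3+(2z_1-z_3)^2+(2z_2-z_3)^2+z_3^2.$$
For small $t_0>0$, put $s_0=t_0^3$, $s_{j+1}=t_j^3$ and $t_{j+1}=t_j/2+t_j^3$. Then $1/2\le t_{j+1}/t_j\le2/3$. Define
$$Q_j=(s_j,t_j/2,t_j),\qquad P_j=(s_j,s_{j+1},t_{j+1}),\qquad z^{2j}=J^jQ_j,\qquad z^{2j+1}=J^jP_j.$$
The steps are multiples of
$$d_1=(0,1,1),\qquad d_2=(1,0,0),\qquad d_3=(1,0,1),\qquad d_4=(0,1,0),$$
in cyclic order.

Put $\mu_j=\langle\nabla H(P_j),d_1\rangle$, which lies in $[0,2]$ for small $t_0$, and let
$$g^{2j}=J^j[\nabla H(Q_j)-(j,0,0)],\qquad g^{2j+1}=J^j[\nabla H(P_j)-(j,\mu_j,0)].$$
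Each $g^r$ is orthogonal to the direction of step $r$. Conditions (M1) and (M2) hold with $H_r=H(z^r)$.

To check (M3), let $r\in\{2j,2j+1\}$, and let $z$ be the origin or any other point of the path. Then $z_1,z_2\ge0$, and $\|z-z^r\|\ge t_j/8$ for small $t_0$. Strong convexity of $H$ gives an absolute constant $c>0$ with
$$H(z)-H(z^r)-\langle g^r,z-z^r\rangle\ge ct_j^2-js_j-2s_{j+1}\ge t_j^2\,[c-(8j+2)t_j].$$
Since $t_j\le(2/3)^jt_0$, the right side is positive for all $j$ when $t_0$ is small. This proves (M3).

Apply Lemma 6.1 with $y^r=Sz^r$, and impose $\langle Sd_k,x\rangle=0$ for $k=1,\dots,4$. These equations have the single solution $x=0$, and (6.3) holds at every step. □

## References

[1] H.H. Bauschke and J.M. Borwein, "Legendre functions and the method of random Bregman projections," *Journal of Convex Analysis* 4 (1997) 27–67.

[2] H.H. Bauschke and A.S. Lewis, "Dykstra's algorithm with Bregman projections: a convergence proof," *Optimization* 48 (2000) 409–427.

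[3] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming* 195 (2022) 553–603.

[4] L.M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics* 7 (1967) 200–217.

[5] Y. Censor and A. Lent, "An iterative row-action method for interval convex programming," *Journal of Optimization Theory and Applications* 34 (1981) 321–353.

[6] J.-P. Demailly, *Complex Analytic and Differential Geometry* (Institut Fourier, Grenoble, 2012).

[7] A. Dessein, N. Papadakis and J.-L. Rouas, "Regularized optimal transport and the rot mover's distance," arXiv:1610.06447.

[8] S.-P. Han, "A successive projection method," *Mathematical Programming* 40 (1988) 1–14.

[9] E. Pauwels, "On the nature of Bregman functions," arXiv:2302.02689.

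[10] M.J.D. Powell, "On search directions for minimization algorithms," *Mathematical Programming* 4 (1973) 193–201.

[11] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[12] P. Tseng, "Dual coordinate ascent methods for non-strictly convex minimization," *Mathematical Programming* 59 (1993) 231–247.

[13] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization," *Journal of Optimization Theory and Applications* 109 (2001) 475–494.
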